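\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}
\title{On the Receiver Side Information Needed for Free Sensing over Binary ``Beam-Pointing'' Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directional transmitter has to find its receiver, and joint communication and sensing promises that the search need not reduce the data rate. Li and Caire confirmed this for the binary beam-pointing channel with $M$ directions, blocks of length $L$, in-block feedback, and at most $B$ directions illuminated per channel use: capacity and minimum distortion are attained together. Their receiver, however, already knows the direction that is being sought. We ask how much of this knowledge is needed, and allow the receiver arbitrary side information of $\rho$ bits per block. If $B\le 2^{L-1}$, the joint optimum requires all $\log M$ bits, even when the transmitter can learn only a fraction of a bit. If $M=KB$ for an integer $K\ge2$, we find, for every block length and every feasible distortion, the exact value of $\rho$ at which the full capacity becomes available. Below this threshold we characterize the capacity-distortion function in two regimes. For $L\ge K-1+\log B$, each missing bit costs one data bit, up to an error of $\log(1+2^{K-1-L})$ bits per block. For $K\to\infty$, under growth conditions on $L$, $B$ and $\rho$, we determine the loss up to $o(1/K)$ bits per channel use. The matching strategy probes only the directions that the side information describes.
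\end{abstract}

\section{Introduction}
Millimeter-wave links rely on narrow beams \cite{Heath}, so a base station must acquire the angle of departure (AoD) of a user before it can serve that user efficiently (see, e.g., \cite{Chiu}). In joint communication and sensing (JCAS), the data signal and its echo are used for the acquisition. The limits of this approach are expressed by a capacity-distortion function, which is well understood for memoryless channels \cite{Zhang,Kobayashi,Ahmadipour}.

Li and Caire introduced the binary beam-pointing (BBP) channel, a model with in-block memory \cite{Kramer} in which the AoD stays fixed for $L$ channel uses. They found its capacity \cite{LC22} and its minimum distortion \cite{LC23} under a peak cost constraint, and showed that one strategy attains both (see also \cite{LCjournal}). In this sense sensing is free. Later work treats secrecy \cite{Secrecy} and sensing in a Gaussian version of the model \cite{Gaussian}.

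The result of Li and Caire assumes perfect channel state information at the receiver (CSIR), and the assumption matters. The transmitter puts data into the order in which it searches, and the receiver reads this order by knowing its own direction. That direction is an angle at the base station array, which a user need not know. It is natural to ask how much the receiver must know for sensing to be free, and what is lost when it knows less.

Rate-limited CSIR goes back to Ahlswede and Han \cite{AH} and to Heegard and El Gamal \cite{HEG}. Kim \cite{Kim} showed that the cut-set bound is tight when the state is a function of the input and the output. Stronger general upper bounds appear in \cite{TU,EGN}, and general capacity-distortion formulas covering rate-limited state information appear in \cite{Chen}. Asking for the least rate that is as good as perfect knowledge parallels Cover's relay problem \cite{Cover,EGN}. To our knowledge, the question has not been studied for the BBP channel.

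\paragraph*{Contribution}
We keep the model of \cite{LC23} and replace perfect CSIR by $\rho$ bits per block of arbitrary side information. For any number $M$ of directions and any peak cost $B\le2^{L-1}$, the jointly optimal point requires $\rho\ge\log M$ (Theorem~\ref{thm:all}). The other results assume $M=KB$ with an integer $K\ge2$. Theorem~\ref{thm:threshold} gives the exact threshold on $\rho$ for every block length and feasible distortion. Theorem~\ref{thm:long} gives the tradeoff among rate, distortion and side information for $L\ge K-1+\log B$, with an error exponentially small in $L-K$. Theorem~\ref{thm:narrow} gives it as $K\to\infty$, when $L\le K^{1-\gamma}$, $B\le K^{1/\gamma}$ for a fixed $\gamma>0$, $\log B=o(L+\log K)$ and $\rho\ge K^{-o(1)}$. The cut-set bound detects no loss in that regime, and our converse uses a genie chosen to match the code.

\paragraph*{Notations}
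Logarithms are to base 2, $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. The all-zero word of length $L$ is $\zero$, and $\beta_j$ is the set of the $2^{L-j}$ binary words of length $L$ whose first one is in position $j$. Relative entropy is written $\mathrm{KL}$. Terms of the form $0\log(\cdot)$ are zero. The function $\eta(u)=u\log(1/u)$ satisfies
\begin{equation}\label{eq:eta}
u(1-u)\log e\le\eta(1-u)\le u\log e,\qquad 0\le u\le1 .
\end{equation}

\section{System Model}
Fix integers $M\ge2$, $L\ge1$ and $B\in[M]$. Transmission takes $\ell$ blocks of $L$ channel uses. The directions $S_1,\dots,S_\ell$ are independent and uniform on $[M]$. In use $j$ of block $i$, the transmitter illuminates a set $X_{i,j}\subseteq[M]$ with $|X_{i,j}|\le B$. The output $Y_{i,j}$ is 1 if $S_i\in X_{i,j}$ and 0 otherwise, and it is fed back with unit delay. As in \cite{LC23}, $X_{i,j}$ depends on the message, on private randomness, and on the earlier outputs of the same block. We write $Y_i\in\{0,1\}^L$ for the output of block $i$. The transmitter estimates each $S_i$ from its inputs and the feedback. A wrong estimate incurs distortion 2, the Hamming distance between distinct one-hot vectors.

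The receiver decodes a uniform message from $Y^\ell$ and a finite-valued variable $J$. The designer may generate $J$ from $S^\ell$ through any channel, and $(J,S^\ell)$ is independent of the message and the private randomness.

\begin{definition}
A triple $(R,D,\rho)$ is achievable if there are codes and variables $J$ such that, as $\ell\to\infty$, the error probability vanishes, the rate is at least $R-o(1)$ bits per channel use, the expected distortion per block is at most $D+o(1)$, and $I(J;S^\ell)\le\ell\rho+o(\ell)$. The largest such $R$ is $C(D,\rho)$.
\end{definition}

The achievable set is closed, and it is convex by time sharing. Perfect CSIR corresponds to $\rho=\log M$. Throughout, we express the target distortion by
\[
\nu=M(1-D/2).
\]
Once the message and the private randomness are fixed, the output of a block is a function $a:[M]\to\{0,1\}^L$ of the direction. We call $a$ a \emph{strategy}; it is a condensed form of the code functions in \cite{Kramer}. Let $n_y=|a^{-1}(y)|$, and let $|a|$ be the size of the image of $a$.

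\begin{lemma}\label{lem:strategy}
A map $a$ is a strategy if and only if
\begin{equation}\label{eq:peak}
|a^{-1}(\beta_j)|\le B,\qquad j\in[L].
\end{equation}
The least expected distortion under $a$ is $2(1-|a|/M)$.
\end{lemma}
\begin{IEEEproof}
The set $a^{-1}(\beta_j)$ lies in the beam sent after $j-1$ zeros, so \eqref{eq:peak} is necessary. Conversely, after the feedback string $u$, illuminate those $s$ for which $a(s)$ begins with $u1$. This beam lies in a single set $a^{-1}(\beta_j)$, and by induction the output is $a(S)$. The other blocks carry no information about $S$. An estimator is therefore correct for at most one direction per output word, and choosing any direction consistent with the feedback attains this.
\end{IEEEproof}

By Lemma~\ref{lem:strategy}, the minimum distortion $D_{\min}$ corresponds to
\begin{equation}\label{eq:numax}
\nu_{\max}=\min\Big\{M,\ 1+\sum_{j=1}^L\min(B,2^{L-j})\Big\}.
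\end{equation}
We always assume $D\ge D_{\min}$.

Let $A$ be a random strategy independent of $S$, let $Y=A(S)$, and let $V$ be a function of $S$. Take $J=V^\ell$ and treat the distortion as an input cost, as in \cite{Zhang,Kobayashi}. The coding theorem for the memoryless channel $A\to(Y,V)$ shows that
\begin{equation}\label{eq:ach}
LR=I(A;Y|V),\qquad \nu=\E|A|,\qquad \rho=H(V)
\end{equation}
is achievable. Conversely, every code induces strategies $A^\ell$ independent of $(J,S^\ell)$. By Fano's inequality and Lemma~\ref{lem:strategy}, codes achieving $(R,D,\rho)$ satisfy
\begin{equation}\label{eq:fano}
\ell LR\le I(A^\ell;Y^\ell|J)+o(\ell),\qquad \sum_{i=1}^\ell\E|A_i|\ge\ell\nu-o(\ell).
\end{equation}

We next recall the perfect-CSIR solution. Define recursively
\[
c_j=\min\Big\{B,\ \tfrac12\Big(M-\sum_{k<j}c_k\Big)\Big\},\qquad j\in[L].
\]
Let $q^*$ be the law that spreads mass $c_j/M$ uniformly over $\beta_j$ and puts the remaining mass on $\zero$. Li and Caire \cite{LC22,LC23,LCjournal} showed that the capacity with perfect CSIR is $C^*=H(q^*)/L$ and that $C(D_{\min},\log M)=C^*$. We need their capacity bound in the following form.

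\begin{lemma}\label{lem:maxent}
If a law $q$ on $\{0,1\}^L$ has $q(\beta_j)\le B/M$ for all $j$, then
\[
H(q)+\mathrm{KL}(q\|q^*)=\sum_y q(y)\log\frac1{q^*(y)}\le H(q^*).
\]
\end{lemma}
\begin{IEEEproof}
Let $r_j=M-\sum_{k\le j}c_k$. Then $r_j\ge c_j$ and $r_{j+1}\ge r_j/2$, so $r_L\ge c_j2^{j-L}$. If $c_j<B$, then step $j$ and all later steps are halvings, and equality holds. Hence
\[
\sum_y q(y)\log\frac1{q^*(y)}=\log\frac M{r_L}+\sum_j q(\beta_j)\log\frac{r_L}{c_j2^{j-L}},
\]
where the coefficient of $q(\beta_j)$ is nonnegative, and is positive only if $q^*(\beta_j)=B/M$. The right side is thus largest at $q=q^*$.
\end{IEEEproof}

By \eqref{eq:peak}, the lemma applies to the output law of every strategy, fixed or random. In particular $C(D,\rho)\le C^*$.

\section{Main Results}
We first bound from below the side information needed to reach $C^*$, and then give a strategy that meets the bound. The last two subsections determine the loss when less side information is available.

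\subsection{Minimum Side Information}
Call a random strategy $A$ \emph{balanced} if $A(s)$ has law $q^*$ for every $s\in[M]$. Two directions $s,s'$ belong to the same \emph{cell} of $A$ if $A(s)=A(s')$ almost surely. Let $V_A$ be the cell containing $S$. The next lemma says that at rate $C^*$ the receiver must know its cell, whether or not that cell is illuminated.

\begin{lemma}\label{lem:cells}
If $(C^*,D,\rho)$ is achievable, then some finite convex combination of pairs $(H(V_A),\E|A|)$, with each $A$ balanced, has first coordinate at most $\rho$ and second coordinate at least $\nu$.
\end{lemma}
\begin{IEEEproof}
We start from the single-letterization of Tandon and Ulukus \cite{TU}. Put $U_i=(J,S^{i-1})$. Since $A^\ell$ is independent of $(J,S^\ell)$ and the states are independent,
\begin{align}
I(A^\ell;Y^\ell|J)&\le I(A^\ell;Y^\ell|J,S^\ell)\le\sum_iH(Y_i|S_i),\label{eq:tu1}\\
I(A^\ell;Y^\ell|J)&\le\sum_i\big(H(Y_i)-H(Y_i|A^\ell,J,S^{i-1})\big)
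\le\ell H(q^*)-\sum_iH(Y_i|A_i,U_i),\label{eq:tu2}\\
I(J;S^\ell)&=\sum_iI(U_i;S_i),\label{eq:tu3}
\end{align}
where \eqref{eq:tu2} uses Lemma~\ref{lem:maxent} and the fact that $Y^{i-1}$ is a function of $(A^\ell,S^{i-1})$.

For $A$ independent of $(U,S)$, consider the vector
\[
\big(H(Y|S),\ H(Y|A,U),\ I(U;S),\ \E|A|\big).
\]
It is a continuous function of the law of $A$ and of the law of the posterior $P_{S|U}$. The latter ranges over the weakly compact set of probability measures on the simplex whose mean is uniform. These vectors therefore form a compact subset of $\mathbb R^4$, whose convex hull is also compact. Average the vectors of the $\ell$ blocks and pass to a convergent subsequence. By \eqref{eq:fano}--\eqref{eq:tu3}, the limit is a finite convex combination whose coordinates are, respectively, at least $H(q^*)$, zero, at most $\rho$, and at least $\nu$.

Lemma~\ref{lem:maxent} gives $H(Y|S)\le H(Y)\le H(q^*)-\mathrm{KL}(P_Y\|q^*)$. So in each component of positive weight, $Y$ is independent of $S$ and has law $q^*$; that is, $A$ is balanced. Each such component also has $H(Y|A,U)=0$. Then every strategy in the support of $A$ is constant on the support of almost every posterior. Thus $V_A$ is a function of $U$, and $I(U;S)\ge H(V_A)$.
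\end{IEEEproof}

\begin{theorem}\label{thm:all}
Let $B\le2^{L-1}$. If $C(D_{\min},\rho)=C^*$, then $\rho\ge\log M$.
\end{theorem}
\begin{IEEEproof}
In each component given by Lemma~\ref{lem:cells}, $|A|=\nu_{\max}$ almost surely. By \eqref{eq:numax}, a strategy with $|a|=\nu_{\max}$ is either injective or takes $\min(B,2^{L-1})=B$ distinct values in $\beta_1$. In both cases, by \eqref{eq:peak}, a direction mapped into $\beta_1$ shares its word with no other direction. As $A$ is balanced, each direction is mapped into $\beta_1$ with probability $c_1/M>0$. Hence all cells are singletons and $H(V_A)=\log M$.
\end{IEEEproof}

\begin{remark}\label{rem:cutset}
The transmitter may learn far less than the receiver has to know. If $LB<M$, then at most $LB$ directions have a nonzero output, so \eqref{eq:eta} gives
\[
I(S;Y|A)=H(Y|A)\le\frac{LB}M\log(eM).
\]
For $M=1024$ and $B=L=8$ this is below $0.72$ bit, whereas Theorem~\ref{thm:all} requires 10 bits. The cut-set bound $\min\{I(A;Y)+\rho,\ I(A;Y|S)\}$ misses this effect: for balanced $A$ it equals $LC^*$ as soon as $\rho\ge H(Y|A)$.
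\end{remark}

\emph{From here on, $M=KB$ for an integer $K\ge2$.} Put $T=\min(L,K-1)$. Partition the output words into the groups $\Gamma_t=\beta_t$, $t\in[T]$, and the group $\Gamma_{T+1}$ of words that begin with $T$ zeros. Their sizes are $w_t=2^{L-\min(t,T)}$. We have $c_j=B$ for $j\le T$, and all later steps are halvings. So $q^*$ is uniform on each group and $q^*(\Gamma_t)=1/K$ for $t\le T$. With $g(u)=(u+1)\log(u+1)$, define for $m\in[B]$
\begin{equation}\label{eq:points}
\nu_m=\sum_{t=1}^{T+1}\min(m,w_t),\qquad \rho_m=\log M-\frac{g(B-m)}B .
\end{equation}
The numbers $\rho_m$ increase from $\rho_1=\log K$ to $\rho_B=\log M$. Every strategy has $|a|\le\nu_B$: this follows from \eqref{eq:peak} if $w_{T+1}\le B$, and otherwise $\nu_B=M$. The strategy of Section~\ref{sec:strategy} attains this value, so $\nu_B=\nu_{\max}$.

\begin{theorem}\label{thm:threshold}
Let $M=KB$ with an integer $K\ge2$. For every $L$ and $D\ge D_{\min}$, we have $C(D,\rho)=C^*$ if and only if
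\[
\rho\ \ge\ \rho^*(D):=\min\{\E\rho_m:\ \E\nu_m\ge\nu\},
\]
where the minimum is over random variables $m$ with values in $[B]$.
\end{theorem}
\begin{IEEEproof}
Sufficiency is shown in Section~\ref{sec:strategy}. For necessity, by Lemma~\ref{lem:cells} it is enough to find, for each balanced $A$, a random $m\in[B]$ with
\begin{equation}\label{eq:goal}
\E|A|\le\E\nu_m,\qquad H(V_A)\ge\E\rho_m .
\end{equation}
The cells of $A$ may have any sizes and may be combined differently in different groups. We construct one $m$ that serves all groups at once.

Call $\Gamma_t$ \emph{full} if $t\le T$ or $T=K-1$. The only group that can fail to be full is $\Gamma_{T+1}=\{\zero\}$. Each cell is mapped into a given full group with probability $1/K$. Moreover, exactly $B$ directions are mapped there almost surely. For $t\le T$ this holds because their number is at most $B$ and has mean $B$, and for $t=T+1=K$ it follows by subtraction.

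For a full group, let $d_t$ be the sum of $|\sigma|-1$ over the cells $\sigma$ mapped into $\Gamma_t$. The number of these cells is $B-d_t$, so $0\le d_t\le B-1$. For integers $x\ge0$ put
\[
\psi_0(x)=\frac1K\sum_\sigma[|\sigma|-1-x]^+,\qquad \psi(x)=\max\{\psi_0(x),\ \psi_0(0)-x\},
\]
where the sum is over all cells. The function $u\mapsto[u-x]^+$ is superadditive on $u\ge0$, which gives $\E[d_t-x]^+\ge\psi_0(x)$. Also $\E[d_t-x]^+\ge\E d_t-x=\psi_0(0)-x$. Therefore
\begin{equation}\label{eq:stoploss}
\E[d_t-x]^+\ge\psi(x)\quad\text{for every full group and every }x.
\end{equation}
The function $\psi$ is nonnegative, convex and nonincreasing, and $\psi(0)-\psi(1)\le1$. By \eqref{eq:stoploss} with $t=1$, it vanishes for $x\ge B-1$. Hence $\Pr(d>x)=\psi(x)-\psi(x+1)$ defines a random variable $d\in\{0,\dots,B-1\}$, and $\E[d-x]^+=\psi(x)$. Set $m=B-d$.

The strategy takes at most $\min(B-d_t,w_t)$ values in a full group. With $r=\min(B,w_t)$, we have $\min(B-u,w_t)=r-[u-(B-r)]^+$ for all $u\ge0$. So \eqref{eq:stoploss} yields $\E\min(B-d_t,w_t)\le\E\min(m,w_t)$. A group that is not full contributes at most $1=\min(m,1)$ value. Summing over the groups proves the first part of \eqref{eq:goal}.

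Finally, $g$ is convex and increasing with $g(0)=0$. On the nonnegative integers it is thus a nonnegative combination of the functions $[u-x]^+$, $x=0,1,\dots$. From $\psi\ge\psi_0$ we obtain $\E g(d)\ge\frac1K\sum_\sigma g(|\sigma|-1)$, and so
\[
H(V_A)=\log M-\frac1M\sum_\sigma g(|\sigma|-1)\ge\log M-\frac{\E g(d)}B=\E\rho_m .
\]
This is the second part of \eqref{eq:goal}.
\end{IEEEproof}

\begin{remark}
Reaching $C^*$ with no sensing requirement takes exactly $\log K$ bits per block. Reaching it at distortion $D_{\min}$ takes exactly $\rho_m$ bits with $m=\min(B,2^{L-1})$, since this is the least $m$ with $\nu_m=\nu_B$.
\end{remark}

\subsection{Transmission Strategy}\label{sec:strategy}
We use a coarsened form of the randomized search in \cite{LC22}. Fix $m\in[B]$ and divide $[M]$ into $K$ fixed \emph{sectors} of $B$ directions. Divide each sector into one part of size $B-m+1$ and $m-1$ singletons, and label these parts $0,\dots,m-1$. Let $V$ identify the sector and the part containing $S$, so that $H(V)=\rho_m$. Number the words of $\Gamma_t$ by $0,\dots,w_t-1$.

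Draw a uniform ordering of the sectors and an independent uniform $\xi\in[2^L]$. The sector in position $k$ is assigned to $\Gamma_t$ with $t=\min(k,T+1)$, and its part $r$ is mapped to word number $(r+\xi)\bmod w_t$. Call this random map $A^{(m)}$.

Several sectors share a group only when that group is $\{\zero\}$. Hence \eqref{eq:peak} holds and $|A^{(m)}|=\nu_m$. Each sector has a uniform position and $w_t$ divides $2^L$, so $A^{(m)}$ is balanced. Since $Y$ is a function of $(A^{(m)},V)$,
\begin{equation}\label{eq:modes}
I(A^{(m)};Y|V)=H(q^*),\qquad I(A^{(m)};Y)\ge H(q^*)-\rho_m .
\end{equation}
The first relation, \eqref{eq:ach}, and time sharing over $m$ complete the proof of Theorem~\ref{thm:threshold}.

\subsection{Tradeoff for Long Blocks}
We measure the sensing requirement by
\[
\alpha=\frac{[\nu-\nu_1]^+}{\nu_B-\nu_1}\in[0,1],
\]
with $\alpha=0$ if $\nu_B=\nu_1$. Using $A^{(B)}$ in a fraction $\alpha$ of the blocks and $A^{(1)}$ in the others meets the distortion target. Put $\lambda=(\log B)/(B-1)$, with $\lambda=0$ if $B=1$. Then
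\begin{equation}\label{eq:chord}
n\log(B/n)\ge\lambda(B-n),\qquad 1\le n\le B,
\end{equation}
because the left side is concave and the two sides agree at the endpoints.

\begin{theorem}\label{thm:long}
Let $M=KB$ with an integer $K\ge2$, and let $L\ge K-1+\log B$. For all $D,\rho\ge0$,
\[
LC(D,\rho)=LC^*-[\log K+\alpha\log B-\rho]^++\varepsilon,
\qquad 0\le\varepsilon\le\log(1+2^{K-1-L}).
\]
\end{theorem}
\begin{IEEEproof}
Here $T=K-1$, $\nu_m=Km$, $D_{\min}=0$ and $q^*(\zero)=2^{K-1-L}/K$. For any code,
\begin{equation}\label{eq:cut}
I(A^\ell;Y^\ell|J)\le I(A^\ell;Y^\ell)+I(J;Y^\ell|A^\ell)\le\sum_iI(A_i;Y_i)+I(J;S^\ell).
\end{equation}
Multiply $q^*(\zero)$ by $K$ and normalize to obtain a law $q$. The normalizing constant is $Z\le1+2^{K-1-L}$. A fixed strategy $a$ has output law $P_a(y)=n_y/M$, and Lemma~\ref{lem:maxent} gives
\[
\mathrm{KL}(P_a\|q)\le\log Z+H(q^*)-\log K
-\frac1M\Big(\sum_{y\ne\zero}n_y\log\frac B{n_y}+n_{\zero}\log\frac M{n_{\zero}}\Big).
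\]
Every term in parentheses is nonnegative. Every term with $n_y\ge1$ is also at least $\lambda(B-n_y)$: this follows from \eqref{eq:chord} if $n_y\le B$, and is trivial if $n_{\zero}>B$. The parenthesis is therefore at least $\lambda B[|a|-K]^+$.

Now use $I(A_i;Y_i)\le\E\,\mathrm{KL}(P_{A_i}\|q)$, the convexity of $[\cdot]^+$, and the identity $\lambda B[\nu-K]^+/M=\alpha\log B$. With \eqref{eq:fano} and \eqref{eq:cut}, these give
\[
LC(D,\rho)\le LC^*-\log K-\alpha\log B+\rho+\log Z .
\]
Together with $C(D,\rho)\le C^*$, this is the upper bound on $\varepsilon$.

For the lower bound, time-share $A^{(B)}$ and $A^{(1)}$ with weights $\alpha$ and $1-\alpha$, and put $\bar\rho=\log K+\alpha\log B$. By \eqref{eq:modes}, we can send $LC^*$ bits per block with side information $\bar\rho$, and $LC^*-\bar\rho$ bits with none. Time sharing between these two points gives $\varepsilon\ge0$.
\end{IEEEproof}

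\begin{remark}
Let $B$ be a power of two and $\rho=0$. Consider the conventional scheme that sweeps the sectors in a fixed order, bisects the detected sector in a fraction $\alpha$ of the blocks, and only then sends data. The sweep has mean length $\frac1K\sum_{k=1}^K\min(k,K-1)=L+\log K-H(q^*)$. With erasure coding across blocks, the scheme thus delivers $LC^*-\log K-\alpha\log B$ bits per block. In the range of Theorem~\ref{thm:long} and without CSIR, no JCAS scheme improves on this separation by more than $\log(1+2^{K-1-L})$ bits per block. The unit slope in $\rho$ is the behavior found by Kim \cite{Kim} for states that the input and output determine.
\end{remark}

\subsection{Tradeoff for Narrow Beams}
When $L\ll K$, most blocks contain no hit. The side information does not depend on the message, so it cannot be reserved for the blocks in which a hit occurs. The next lemma makes this precise. It replaces $J$ by a genie that reveals the state whenever it falls in a fixed set. The choice of this set is in the spirit of the decomposition into dense sources used in communication complexity \cite{Goos}.

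\begin{lemma}\label{lem:genie}
Fix a code and side information $J$, and let $p_{i,s}=\Pr(A_i(s)\ne\zero)$. For any prices $\kappa_{i,s}\ge0$ there is a set $\cH\subseteq[\ell]\times[M]$ such that
\begin{align}
\sum_{(i,s)\in\cH}\kappa_{i,s}&\le M\,I(J;S^\ell),\label{eq:budget}\\
M\,I(A^\ell;Y^\ell|J)&\le M\sum_iI(A_i;Y_i|G_i)+\sum_{(i,s)\notin\cH}p_{i,s}\kappa_{i,s},\label{eq:genie}
\end{align}
where $G_i=S_i$ if $(i,S_i)\in\cH$ and $G_i=0$ otherwise.
\end{lemma}
\begin{IEEEproof}
For $\cF\subseteq[\ell]\times[M]$, let $G_{\cF}$ list the indicators of the events $\{S_i=s\}$, $(i,s)\in\cF$, and let $\kappa(\cF)$ be the total price of $\cF$. Let $\cH$ maximize $M\,I(J;G_{\cF})-\kappa(\cF)$. Comparison with the empty set gives \eqref{eq:budget}. Comparison with $\cH\cup\cF$ gives
\begin{equation}\label{eq:residual}
M\,I(J;G_{\cF}|G_{\cH})\le\kappa(\cF\setminus\cH)\quad\text{for every }\cF .
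\end{equation}
The variables $G_{\cH}$ and $G^\ell$ determine each other, and $A^\ell$ is independent of $(J,S^\ell)$. Hence
\[
I(A^\ell;Y^\ell|J)\le I(A^\ell;Y^\ell|J,G^\ell)\le I(A^\ell;Y^\ell|G^\ell)+I(J;Y^\ell|A^\ell,G^\ell).
\]
The first term is at most $\sum_iI(A_i;Y_i|G_i)$, because the states are independent. Given $A^\ell=a^\ell$, the output is a function of $G_{\cF}$ with $\cF=\{(i,s):a_i(s)\ne\zero\}$. Applying \eqref{eq:residual} to this set and averaging over $a^\ell$ bounds the second term as claimed.
\end{IEEEproof}

Let $h_0=\log K$ and $h_1=\log M$. For $\rho>0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha,\rho)=\max_{0\le\mu\le1}\Big\{(1-\alpha)\log\Big(1-\mu+\frac{\mu h_0}\rho\Big)+\alpha\log\Big(1-\mu+\frac{\mu h_1}\rho\Big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:narrow}
Fix $\gamma\in(0,1)$. Let $M=KB$ with integers $K\to\infty$, and let $L$, $B$, $\rho$ and $D\ge D_{\min}$ vary with $K$ so that
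\[
L\le K^{1-\gamma},\qquad B\le K^{1/\gamma},\qquad \log B=o(L+\log K),\qquad K^{-o(1)}\le\rho\le\log M .
\]
Then
\[
C(D,\rho)=C^*-\frac{\Lambda(\alpha,\rho)+o(1)}K .
\]
\end{theorem}
\begin{IEEEproof}
Take $K$ large. Then $T=L$ and $\nu_1=L+1$, and by \eqref{eq:eta},
\begin{equation}\label{eq:Cstar}
KC^*=\frac{L-1}2+\log K+\frac KL\,\eta\Big(1-\frac LK\Big)=\frac{L-1}2+\log(eK)+o(1).
\end{equation}
Write $\Lambda=\Lambda(\alpha,\rho)$, fix a maximizer $\mu$ in \eqref{eq:Lambda}, and put
\[
\phi_b=1-\mu+\frac{\mu h_b}\rho\quad(b=0,1),\qquad \delta=\frac\rho{h_0h_1}.
\]
The hypotheses give $K^{-o(1)}\le\delta\le1/h_0$, so $L/(\delta K)\to0$ and $h_0/\log(\delta K)\to1$. They also give $\phi_0\le\phi_1\le h_1/\rho\le K$ and $\phi_1/\phi_0\le h_1/h_0$.

\emph{Converse.} Consider one block of a code and omit its index. Define $\theta_s\in[0,1]$ by
\[
\theta_s\log B=\E\big[\log(B/n_{A(s)})\,\big|\,A(s)\ne\zero\big],
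\]
with $\theta_s=0$ if $p_s=0$ or $B=1$. This number measures how finely $s$ is resolved when it is illuminated. By \eqref{eq:chord} and \eqref{eq:peak},
\begin{equation}\label{eq:sensing}
\sum_sp_s\theta_s\log B=\E\sum_{y\ne\zero}n_y\log\frac B{n_y}\ge\lambda B\,(\E|A|-1-L).
\end{equation}
Apply Lemma~\ref{lem:genie} with the prices $\kappa_s=\log(\delta K)+\theta_s\log B$ in every block. In the block at hand, let $\mathcal R\subseteq[M]$ be the set of directions that the genie reveals.

For a measure $\omega$ of total mass $p$ on the nonzero words, the log-sum inequality against the weights $2^{j-L}$ on $\beta_j$, which add up to $L$, gives
\begin{equation}\label{eq:logsum}
\sum_{y\ne\zero}\omega(y)\log\frac1{\omega(y)}\le\sum_j(L-j)\,\omega(\beta_j)+p\log\frac Lp .
\end{equation}
Let $\tau_s=\sum_j(L-j)\Pr(A(s)\in\beta_j)$. By \eqref{eq:peak}, $\sum_s\tau_s\le BL(L-1)/2$. By \eqref{eq:logsum} and \eqref{eq:eta}, each $s\in\mathcal R$ contributes to $M\,I(A;Y|G)$ the amount
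\[
H(A(s))\le\tau_s+p_s\log\frac{eL}{p_s}.
\]
For the other directions, put $M'=M-|\mathcal R|$, $n'_y=|A^{-1}(y)\setminus\mathcal R|$ and $P=\sum_{s\notin\mathcal R}p_s$. If $M'>0$, they jointly contribute
\[
M'\,I(A;Y|G=0)=\sum_y\E\Big[n'_y\log\frac{n'_y}{\E n'_y}\Big].
\]
Since $n'_{\zero}\le M'$ and $\E n'_{\zero}=M'-P$, the term $y=\zero$ is at most $M'\eta(1-P/M')\le P\log e$. For the other terms, $n'_y\le n_y$ gives
\[
\E\sum_{y\ne\zero}n'_y\log n'_y\le\sum_{s\notin\mathcal R}p_s(1-\theta_s)\log B,
\]
and \eqref{eq:logsum} applies to $\omega(y)=\E n'_y$. When the prices are added, the terms in $\theta_s$ cancel:
\[
M'\,I(A;Y|G=0)+\sum_{s\notin\mathcal R}p_s\kappa_s\le\sum_{s\notin\mathcal R}\tau_s+P\log\frac{eL\delta M}P .
\]
Restoring the block index, \eqref{eq:genie} becomes
\begin{equation}\label{eq:master}
M\,I(A^\ell;Y^\ell|J)\le\frac{\ell BL(L-1)}2+\sum_{(i,s)\in\cH}p_{i,s}\log\frac{eL}{p_{i,s}}+\sum_iP_i\log\frac{eL\delta M}{P_i}.
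\end{equation}

For $u,\phi>0$, the inequality $\ln x\le x-1$ gives
\[
p\log\frac{eu}p\le p\log\frac K\phi+\frac{u\phi}K\log e .
\]
In the first sum of \eqref{eq:master}, we average this bound over $\phi_0$ and $\phi_1$ with weights $1-\theta_{i,s}$ and $\theta_{i,s}$. In the second sum we use $\phi_1$. Put $z=\sum_{i,s}p_{i,s}\theta_{i,s}/(\ell LB)$, where the sum is over all pairs. Since $\sum_{i,s}p_{i,s}\le\ell LB$ and $\log(K/\phi_0)\ge\log(K/\phi_1)\ge0$, division by $\ell LB$ gives
\begin{equation}\label{eq:dual}
\frac K{\ell L}I(A^\ell;Y^\ell|J)\le\frac{L-1}2+(1-z)\log\frac K{\phi_0}+z\log\frac K{\phi_1}+Q\log e,
\end{equation}
where
\[
Q=\delta\phi_1+\frac1{\ell M}\sum_{(i,s)\in\cH}\Big(1-\mu+\mu\,\frac{h_0+\theta_{i,s}\log B}\rho\Big).
\]
We have $\delta\phi_1\le1/h_0$, $|\cH|\le\ell M$, and $h_0+\theta_{i,s}\log B\le\kappa_{i,s}h_0/\log(\delta K)$. So \eqref{eq:budget} yields
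\[
\limsup_{\ell\to\infty}Q\le\frac1{h_0}+\frac{h_0}{\log(\delta K)}=1+o(1).
\]
The two middle terms of \eqref{eq:dual} add up to $\log K-\Lambda+(\alpha-z)\log(\phi_1/\phi_0)$. The last summand vanishes if $B=1$. If $B\ge2$, then $\nu_B-\nu_1\ge(B-1)[L-\lceil\log B\rceil]^+$, so \eqref{eq:sensing} and \eqref{eq:fano} give $\liminf_\ell z\ge\alpha[1-\lceil\log B\rceil/L]^+$. As $\ell\to\infty$, the last summand is thus at most
\[
\min\Big\{1,\frac{2\log B}L\Big\}\log\Big(1+\frac{\log B}{\log K}\Big)
=O\Big(\frac{\log B}{\max(L,\log K)}\Big)=o(1).
\]
By \eqref{eq:fano}, \eqref{eq:dual} and \eqref{eq:Cstar}, we conclude that $KC(D,\rho)\le KC^*-\Lambda+o(1)$.

\emph{Achievability.} Put $z_0=1-\alpha$, $z_1=\alpha$ and $x_b=z_b/\phi_b$. Let $u=x_0+x_1$ and $v=(x_0h_0+x_1h_1)/\rho$. Then $(1-\mu)u+\mu v=1$, and the objective in \eqref{eq:Lambda} has derivative $(v-u)\log e$ at $\mu$. Optimality gives $v\le u=1$ if $\mu=0$, $u\le v=1$ if $\mu=1$, and $u=v=1$ otherwise. In all cases $u,v\le1$.

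Set $k_b=\lceil(1-6/h_0)Kx_b+\delta K\rceil$. Then $k_b\ge L$ and $k_b/K\le(1-6/h_0)x_b+2\delta$, so
\[
k_0+k_1\le K,\qquad \frac{k_0h_0+k_1h_1}K\le\Big(1-\frac2{h_0}\Big)\rho .
\]
Fix two disjoint pools of $k_0$ and $k_1$ sectors. Let $V$ give the sector of $S$ in pool 0, give $S$ itself in pool 1, and take one further value outside the pools. By \eqref{eq:eta},
\[
H(V)\le\sum_b\frac{k_b}K(h_b+\log e)\le\Big(1+\frac{\log e}{h_0}\Big)\Big(1-\frac2{h_0}\Big)\rho\le\rho .
\]
The strategy selects pool $b$ with probability $z_b$ and draws a uniform ordered list of $L$ distinct sectors from it. It maps the $j$th sector into $\beta_j$ as in Section~\ref{sec:strategy}, with $m=1$ in pool 0 and $m=B$ in pool 1. All other directions are mapped to $\zero$. Then $\E|A|=z_0\nu_1+z_1\nu_B\ge\nu$, and $Y$ is a function of $(A,V)$. A direction of pool $b$ falls in each $\beta_j$ with probability $z_b/k_b$, and is then uniform there. By \eqref{eq:ach} and \eqref{eq:eta}, the rate satisfies
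\begin{align*}
KR=\frac KL H(Y|V)&=\frac{L-1}2+\sum_b\Big(z_b\log\frac{k_b}{z_b}+\frac{k_b}L\,\eta\Big(1-\frac{Lz_b}{k_b}\Big)\Big)\\
&\ge\frac{L-1}2+\sum_bz_b\log\frac{(1-6/h_0)K}{\phi_b}+\Big(1-\frac L{\delta K}\Big)\log e .
\end{align*}
By \eqref{eq:Cstar}, the right side is $KC^*-\Lambda+o(1)$.
\end{IEEEproof}

\begin{remark}
The derivative in \eqref{eq:Lambda} at $\mu=0$ shows that $\Lambda=0$ exactly when $\rho\ge\log K+\alpha\log B$. For $\rho\le\log K$ the maximum is at $\mu=1$, and
\[
\Lambda(\alpha,\rho)=\log\frac{\log K}\rho+\alpha\log\frac{\log M}{\log K}.
\]
The first term is the cost of incomplete CSIR and the second is the cost of sensing. Under the hypotheses of Theorem~\ref{thm:narrow}, any fixed $\rho>0$ therefore gives $C(D,\rho)/C^*\to1$, although equality with $C^*$ needs at least $\log K$ bits. For such $\rho$ the strategy above only ever illuminates a fraction $O(1/\log K)$ of the directions.
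\end{remark}

\section{Conclusion}
The absence of a capacity-distortion tradeoff on the BBP channel depends on what the receiver knows. For $B\le2^{L-1}$, it requires side information at the full entropy of the direction. For $M=KB$ with an integer $K\ge2$, we found the exact amount that makes each distortion level free. Below that amount, the loss is essentially linear in the missing side information for long blocks, and logarithmic for narrow beams under the conditions of Theorem~\ref{thm:narrow}. We have not determined the loss outside these two regimes, or the full threshold curve when $B$ does not divide $M$. As in \cite{LC23}, the encoder uses feedback only within a block.

\end{document}
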